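# A One-Nat-per-User Duality Bound for Weighted Sum-Rate Spectrum Optimization With Continuous Loading and Total Power Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dual methods for multiuser spectrum optimization are usually justified by the vanishing of the duality gap per carrier as the number of carriers grows. This paper bounds the gap of every finite system. We consider weighted sum-rate maximization with continuous bit loading, interference treated as noise, one total power constraint per user, and no spectral masks. We prove that the duality gap, summed over all carriers and measured in nats, is at most the sum of the user weights. The bound does not depend on the number of carriers, the crosstalk, the noise, or the budgets, and it extends to multiantenna networks with one nat per spatial stream. The proof assigns each carrier its own prices, under which per-carrier Lagrangian maximization becomes coordinate ascent on a potential function. Given an exact per-carrier solver, this yields an algorithm whose output is feasible and, in expectation, within $1+\varepsilon$ nats per user of the optimum. For fixed $\varepsilon$, its number of sweeps is logarithmic in the number of carriers, doubly logarithmic in the signal-to-noise ratio, and independent of the number of users. The constant one cannot be replaced by 0.58. In a many-carrier regime defined through the optimal prices, the best constant tends to 1/2. With spectral masks, no constant bound holds.**

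***Index Terms*—Digital subscriber lines (DSLs), duality gap, dynamic spectrum management, nonconvex optimization, optimal spectrum balancing (OSB), potential function, primal recovery.**

## I. Introduction

When several users share a multicarrier channel, crosstalk makes the weighted sum rate a nonconcave function of the transmit spectra. With $K$ users and $N$ carriers, maximizing it is NP-hard [3]. The standard approach, used in optimal spectrum balancing (OSB) [2], puts a price on each user's power and solves one problem per carrier. Its accuracy depends on the duality gap.

Yu and Lui [1] explained the success of this approach. They showed that a time-sharing condition closes the gap, and that the condition holds in the limit $N\to\infty$ for a fixed set of users whose channels are continuous in frequency. A designer, however, has a finite number of carriers, possibly many users, and channels that may change abruptly between carriers. The designer needs to know how large the gap can be in such a system, and how to obtain a feasible spectrum from the prices.

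This paper answers both questions for the weighted sum-rate problem of [1], which has continuous bit loading, per-user total power constraints, and no masks. Our main result is that
$$0\le \text{dual optimum}-\text{primal optimum}\le\sum_{k=1}^K\omega_k ,$$
where $\omega_k$ is the weight of user $k$ and rates are in nats per multicarrier symbol. The rates are summed over the carriers, not averaged. With unit weights, the loss is at most 1.45 bits per user for the whole symbol. For $N=4096$ this is less than 0.0004 bit per user per carrier, on any channel.

Earlier estimates depend on the size of the system or on the channel. Luo and Zhang [4] obtained a gap of order $1/\sqrt N$ per carrier under regularity assumptions, and of order $1/N$ for flat channels, for a wider class of utilities. The Shapley–Folkman approach [5], [6] bounds the total gap by $\min(K,N)$ times the nonconvexity of one carrier. That nonconvexity can be of order $K\ln \mathrm{SNR}$, where SNR is the signal-to-noise ratio, so the estimate can be of order $K^2\ln\mathrm{SNR}$. Bi and Tang [7] refined the approach and applied it to channels with unit crosstalk coefficients, but their estimate still grows with the SNR. To our knowledge, no earlier bound per user is uniform in $K$, $N$, and the channel.

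The proof also gives an algorithm. Each carrier is optimized at prices computed from the other carriers by an explicit formula. There are no step sizes, and a feasible spectrum is available after every update. The number of sweeps does not grow with $K$. The per-carrier problem itself remains hard in general, and our guarantee is stated in terms of the accuracy to which it is solved.

Section II formulates the problem. Section III proves the duality bound, and Section IV analyzes the algorithm. Section V improves the constant to $1/2+o(1)$ in a many-carrier regime. Section VI gives lower bounds, and Section VII concludes.

## II. Spectrum Optimization Problems and Their Duals

All logarithms are natural. The multiuser spectrum optimization problem is
$$
\begin{aligned}
\text{maximize}\quad&\sum_{k=1}^K\omega_k\sum_{n=1}^N\ln\left(1+\frac{S_k^n}{\sigma_k^n+\sum_{j\ne k}\alpha_{jk}^nS_j^n}\right)\\
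\text{subject to}\quad&\sum_{n=1}^NS_k^n\le P_k\quad\forall k,\qquad S_k^n\ge0\quad\forall k,n .
\end{aligned}\tag{1}
$$
Here $S_k^n$ is the power of user $k$ on carrier $n$. The noise levels $\sigma_k^n$, weights $\omega_k$, and budgets $P_k$ are positive. The crosstalk coefficient $\alpha_{jk}^n$ from user $j$ to user $k$ is nonnegative. Nothing else is assumed about these numbers. We write
$$W=\sum_{k=1}^K\omega_k .$$

Problem (1) has the general form
$$\text{maximize}\quad\sum_{n=1}^Nf_n(\mathbf x_n)\qquad\text{subject to}\quad\sum_{n=1}^N\mathbf x_n\le\mathbf P,\quad\mathbf x_n\ge0,\tag{2}$$
where $\mathbf x_n=(x_1^n,\dots,x_K^n)$, $\mathbf P>0$, and $f_n(0)=0$. Vector inequalities are componentwise. The dual objective is
$$g(\lambda)=\sum_{n=1}^Ng_n(\lambda)+\lambda^T\mathbf P,\qquad g_n(\lambda)=\sup_{\mathbf x\ge0}\{f_n(\mathbf x)-\lambda^T\mathbf x\}.\tag{3}$$
Let $f^*$ be the optimal value of (2), and let $g^*=\inf_{\lambda\ge0}g(\lambda)$. Weak duality gives $f^*\le g^*$. We assume throughout that $g^*<\infty$. This holds in all our applications, because the rates grow logarithmically with power.

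The dual optimum also bounds the performance of time sharing. If the $\mathbf x_n$ are random and $\sum_n\mathbb E\mathbf x_n\le\mathbf P$, then (3) gives $\sum_n\mathbb Ef_n(\mathbf x_n)\le g^*$.

OSB evaluates $g_n$ by exhaustive search. Iterative spectrum balancing (ISB) [1] approximates it by coordinate ascent over the users. Both use a common price vector on all carriers. At finite $N$, the per-carrier maximizers can violate the budgets even at the optimal prices. We avoid this difficulty by letting the price depend on the carrier.

## III. Duality Gap With a Finite Number of Carriers

The time-sharing condition of [1] concerns the whole problem, and it can fail at finite $N$. We use instead a condition that can be checked one carrier at a time. Let $\mathbf y\circ\mathbf x$ denote the componentwise product.

*Definition 1:* A function $f:\mathbb R_+^K\to\mathbb R$ satisfies the *scaling condition* with weights $\omega_1,\dots,\omega_K>0$ if, for every $\mathbf x\ge0$, there are numbers $a_k(\mathbf x)\ge0$ such that
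$$f(\mathbf y\circ\mathbf x)\ge f(\mathbf x)+\sum_{k=1}^K\omega_k\big[\ln y_k-a_k(\mathbf x)(y_k-1)\big]\qquad\forall\,\mathbf y>0.\tag{4}$$

In words, rescaling the powers changes the objective by at least a logarithmic gain minus a linear cost. The cost accounts for noise and for the harm done to other users. If $x_k=0$, varying only $y_k$ in (4) shows that $a_k(\mathbf x)=1$. Hence $a_k(\mathbf x)$ and $x_k$ are never both zero. For each $f_n$ we fix one choice of the coefficients and denote it by $a_k^n(\mathbf x)$.

The main result of this section is that the scaling condition bounds the duality gap, and that spectrum optimization problems satisfy it.

*Theorem 1:* If every $f_n$ in (2) satisfies the scaling condition with weights $\omega_1,\dots,\omega_K$, then $g^*-f^*\le W$.

*Proof:* Call any tuple $(\mathbf x_1,\dots,\mathbf x_N)$ of nonnegative vectors a *state*, whether or not it meets the budgets, and write $a_k^n=a_k^n(\mathbf x_n)$. The proof has three parts.

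*Part 1: Every state defines prices and a feasible spectrum.* Fix a user $k$ and omit the subscript $k$. Let $q^n(L)=a^n+x^nL$, which is positive for $L>0$. Define a probability density on $[0,\infty)$ by
$$\rho(L)=\frac1Z\,e^{-PL}\prod_{m=1}^Nq^m(L),\qquad Z=\int_0^\infty e^{-PL}\prod_{m=1}^Nq^m(L)\,dL.\tag{5}$$
Define $\rho^n$ and $Z^n$ in the same way with the factor $q^n$ left out. Let $\bar L$ be the mean of $\rho$, and let $L^n>0$ be the mean of $\rho^n$. Set
$$y^n=\frac1{q^n(L^n)},\qquad S^n=y^nx^n,\qquad\lambda^n=\omega L^n,\qquad\bar\lambda=\omega\bar L.\tag{6}$$

Since $q^n$ is affine, $Z=Z^nq^n(L^n)$, and therefore $\rho=y^nq^n\rho^n$. Taking means gives
$$\bar L=L^n+S^n\operatorname{Var}_{\rho^n}(L)\ge L^n.$$
Differentiating (5) gives
$$\rho'=-P\rho+\sum_nS^n\rho^n.$$
Integrate this identity over $[0,\infty)$, first as it stands and then after multiplying by $L$. Since $\int\rho'=-\rho(0)$ and $\int L\rho'=-1$, we obtain
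$$\sum_nS^n=P-\rho(0),\qquad\sum_nL^nS^n=P\bar L-1.\tag{7}$$
Because $L^nS^n\le1$, this also shows that $P\bar L\le N+1$.

Collect these quantities over the users into vectors $\mathbf S_n$, $\lambda^n$, and $\bar\lambda$. We have shown that
$$\sum_n\mathbf S_n\le\mathbf P,\qquad0<\lambda^n\le\bar\lambda,\qquad\bar\lambda^T\mathbf P-\sum_n(\lambda^n)^T\mathbf S_n=W.\tag{8}$$
By construction, $\lambda^n$ does not depend on $\mathbf x_n$.

*Part 2: Every state gives a bound on the gap.* For $\lambda>0$, define
$$h_n(\mathbf x;\lambda)=f_n(\mathbf x)+\sum_k\omega_k\left[a_k^n(\mathbf x)-1-\ln\left(a_k^n(\mathbf x)+\frac{\lambda_kx_k}{\omega_k}\right)\right].\tag{9}$$
Let $y_k=1/(a_k^n(\mathbf x)+\lambda_kx_k/\omega_k)$. Then
$$f_n(\mathbf x)-\lambda^T\mathbf x\ \le\ h_n(\mathbf x;\lambda)\ \le\ f_n(\mathbf y\circ\mathbf x)-\lambda^T(\mathbf y\circ\mathbf x).\tag{10}$$
The first inequality follows from $\ln t\le t-1$. The second is (4) with this choice of $\mathbf y$. Consequently $\sup_{\mathbf x}h_n(\mathbf x;\lambda)=g_n(\lambda)$.

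For a given state, put
$$\delta_n=g_n(\lambda^n)-h_n(\mathbf x_n;\lambda^n)\ge0,\qquad H=\sum_nh_n(\mathbf x_n;\lambda^n)+\bar\lambda^T\mathbf P.$$
Each $g_n$ is nonincreasing, so $g_n(\bar\lambda)\le g_n(\lambda^n)$. When $\mathbf x=\mathbf x_n$ and $\lambda=\lambda^n$, the vector $\mathbf y\circ\mathbf x$ in (10) is $\mathbf S_n$. Hence (8) and (10) give
$$g^*\le g(\bar\lambda)\le H+\sum_n\delta_n\le\sum_nf_n(\mathbf S_n)+W+\sum_n\delta_n.\tag{11}$$

*Part 3: All the $\delta_n$ can be made small together.* Define the potential of a state by
$$\Phi=\sum_n\Big[f_n(\mathbf x_n)+\sum_k\omega_k(a_k^n-1)\Big]-\sum_k\omega_k\ln(P_kZ_k).\tag{12}$$
Since $Z_k=Z_k^nq_k^n(L_k^n)$, we have for each $n$
$$\Phi=h_n(\mathbf x_n;\lambda^n)+(\text{terms that do not depend on }\mathbf x_n).\tag{13}$$
Thus $\delta_n$ is the supremum of the increases in $\Phi$ obtainable by changing $\mathbf x_n$ alone.

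The potential is bounded above. The product in (5) is nondecreasing in $L$, so restricting the integral to $[L,\infty)$ gives
$$P_kZ_k\ge e^{-P_kL}\prod_nq_k^n(L).$$
Take $L=\lambda_k/\omega_k$ for any $\lambda>0$. Then $\Phi\le\sum_nh_n(\mathbf x_n;\lambda)+\lambda^T\mathbf P\le g(\lambda)$. Increasing every price by $\epsilon$ increases $g$ by at most $\epsilon\sum_kP_k$, so the infimum of $g$ over $\lambda>0$ is $g^*$. Therefore
$$\Phi\le g^*<\infty.\tag{14}$$

Choose a state whose potential is within $\epsilon$ of the supremum. By (13), every $\delta_n$ is at most $\epsilon$. The spectrum $(\mathbf S_n)$ is feasible, so (11) gives $g^*\le f^*+W+N\epsilon$. Let $\epsilon\to0$. ■

A simple case shows where the one nat comes from. Suppose that a user occupies $m\ge1$ carriers alone at very high SNR, so that $a^n\approx0$ on them, and is silent elsewhere. Then $\rho$ is approximately a gamma density. Formula (6) gives $L^n\approx m/P$ and $S^n\approx P/m$ on the occupied carriers, and $L^n\approx(m+1)/P$ on the others. The difference between the two values of $L^n$, multiplied by the budget, is one.

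We now verify the scaling condition, and we include multiantenna networks. In such a network, each of $K$ transmitters sends one or more messages. Message $i$ has transmitter $k(i)$ and weight $w_i>0$. On a given carrier it has transmit covariance $Q_i$ and rate
$$\ln\det\big(I+C_i^{-1}H_{ii}Q_iH_{ii}^H\big),\qquad C_i=\Sigma_i+\sum_{j\ne i}H_{ji}Q_jH_{ji}^H,\tag{15}$$
where the noise covariance $\Sigma_i$ is positive definite. Interference that is cancelled is represented by $H_{ji}=0$. Let the integer $d_i\ge1$ bound the rank of $H_{ii}$ on every carrier. Let $f_n(\mathbf x)$ be the largest weighted sum of the rates (15) on carrier $n$ subject to $\sum_{i:k(i)=k}\operatorname{tr}Q_i=x_k$ for all $k$.

*Theorem 2:* The per-carrier objectives of (1) satisfy the scaling condition with the weights $\omega_k$ of (1). Hence every instance of (1) has
$$0\le g^*-f^*\le\sum_k\omega_k .$$
The multiantenna objectives satisfy the condition with $\omega_k=\sum_{i:k(i)=k}w_id_i$. Hence, under one total power constraint per transmitter, their duality gap is at most $\sum_iw_id_i$.

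*Proof:* Let $\gamma\ge0$ and $s=\gamma/(1+\gamma)$. For all $y,r>0$,
$$
\begin{aligned}
\ln\Big(1+\frac{\gamma y}r\Big)-\ln(1+\gamma)&=\ln\Big(1-s+s\frac yr\Big)\ \ge\ s\ln y-s\ln r\\
&\ge\ln y-(1-s)(y-1)-s(r-1).
\end{aligned}\tag{16}
$$
The first inequality is concavity of the logarithm. The second uses $\ln t\le t-1$ twice.

Consider one carrier of (1), and omit $n$. Let $I_k(\mathbf x)=\sigma_k+\sum_{j\ne k}\alpha_{jk}x_j$ and $s_k=x_k/(x_k+I_k(\mathbf x))$. Apply (16) to user $k$ with $\gamma=x_k/I_k(\mathbf x)$, $y=y_k$, and $r=I_k(\mathbf y\circ\mathbf x)/I_k(\mathbf x)$. Here
$$r-1=\sum_{j\ne k}\frac{\alpha_{jk}x_j}{I_k(\mathbf x)}(y_j-1).$$
Multiplying by $\omega_k$ and summing over $k$ gives (4) with
$$a_k(\mathbf x)=1-s_k+\frac{x_k}{\omega_k}\sum_{j\ne k}\frac{\omega_js_j\alpha_{kj}}{I_j(\mathbf x)}=1-\frac{x_k}{\omega_k}\frac{\partial f}{\partial x_k}(\mathbf x)>0.\tag{17}$$

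In the multiantenna case, take covariances that attain $f_n(\mathbf x)$, and replace each $Q_i$ by $y_{k(i)}Q_i$. For message $i$, choose an invertible receive filter $B$ such that, before scaling, $B^HC_iB=I$ and $B^HH_{ii}Q_iH_{ii}^HB$ is diagonal. At most $d_i$ of the diagonal entries $\gamma_l$ are nonzero.

After scaling, the filtered signal has independent Gaussian components with variances $y_{k(i)}\gamma_l$. The $l$th component of the filtered noise and interference has a variance $r_l(\mathbf y)$ that is affine in $\mathbf y$, has nonnegative coefficients, and satisfies $r_l(\mathbf 1)=1$. With independent inputs, mutual information is at least the sum of the componentwise mutual informations. The rate of message $i$ is therefore at least
$$\sum_l\ln\big(1+\gamma_ly_{k(i)}/r_l(\mathbf y)\big),$$
with equality at $\mathbf y=\mathbf 1$. Write this sum with exactly $d_i$ terms, adding or removing terms with $\gamma_l=0$. Apply (16) to each term, multiply by $w_i$, and sum over $i$. The coefficient of $\ln y_k$ is $\omega_k$, and the coefficient of $y_k-1$ is nonpositive. This is (4). Both gap bounds now follow from Theorem 1. ■

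A maximum of finitely many functions that satisfy (4) with the same weights also satisfies (4): use the coefficients of a function that attains the maximum at $\mathbf x$. The bounds therefore remain valid when the scheduled users or the cancellation order are optimized on each carrier.

Theorem 2 also limits what can be gained by moving power between time slots, or between fading states.

*Corollary 1:* Consider the model (1).

1. Let $\mathcal R$ be the set of rate vectors of feasible spectra. If a time-sharing scheme meets the budgets on average and has average rates $r_k$, then the convex hull of $\mathcal R$ contains a vector $\mathbf r'$ with $r_k'\ge r_k-1$ for every $k$.
2. Let the channel coefficients be random and independent across carriers. Let $\mathbf x_n$ be a measurable function of the coefficients of carrier $n$, with $\sum_n\mathbb E\mathbf x_n\le\mathbf P$ and finite expected rates. Then the spectrum (6) meets the budgets in every realization, and
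$$\mathbb E\sum_nf_n(\mathbf S_n)\ge\mathbb E\sum_nf_n(\mathbf x_n)-W.$$

*Proof:* For every $\omega>0$, we have $\omega^T\mathbf r\le g^*\le\max_{\mathbf r'\in\mathcal R}\omega^T(\mathbf r'+\mathbf 1)$. Since $\mathcal R$ is compact, the inequality between the outer terms extends to $\omega\ge0$. The first claim follows from the separating hyperplane theorem.

For the second claim, (8) and (10) give
$$\sum_nf_n(\mathbf S_n)\ge\sum_nf_n(\mathbf x_n)-W+\bar\lambda^T\mathbf P-\sum_n(\lambda^n)^T\mathbf x_n.$$
The prices are bounded, because $P_k\bar L_k\le N+1$. Also, $\lambda^n$ is independent of $\mathbf x_n$, and $\lambda^n\le\bar\lambda$. The expectation of the last sum is therefore at most $(\mathbb E\bar\lambda)^T\mathbf P$. ■

Several ingredients of this section have precedents. The first inequality in (16) is the bound used in SCALE [9], and the linear cost in (17) contains the usual interference price [10]. Identity (13) is an exact potential property of the kind introduced by Rosenthal [11]. Integrals of products of affine factors appear in Cover's universal portfolios [12], and leave-one-out arguments for such products appear in recent work on testing means [13], [14]. Price-based guarantees that lose a constant per agent in a logarithmic objective are known for Nash social welfare [15]. The contribution here is the price rule (5)–(6), which gives feasibility, a dual certificate, and a potential at the same time.

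## IV. Leave-One-Out Price Updates

By (13), maximizing the Lagrangian of carrier $n$ at the prices $\lambda^n$ is a step of coordinate ascent on $\Phi$. This leads to the algorithm in Table I. We call a per-carrier solver *$\eta$-accurate* if, for every $n$ and $\lambda>0$, it returns a vector $\mathbf x'$ with $f_n(\mathbf x')-\lambda^T\mathbf x'\ge g_n(\lambda)-\eta$.

**TABLE I: Spectrum Balancing With Leave-One-Out Prices**

| Step | Operation |
|---|---|
| 1 | Set $\mathbf x_n=0$ for all $n$. |
| 2 | Pick a carrier $n$ uniformly at random, and compute $\lambda^n$ from (6). |
| 3 | Call the per-carrier solver at $\lambda^n$ to obtain $\mathbf x'$. |
| 4 | If $h_n(\mathbf x';\lambda^n)>h_n(\mathbf x_n;\lambda^n)$, replace $\mathbf x_n$ by $\mathbf x'$. |
| 5 | After $\tau$ executions of Steps 2–4, output $(\mathbf S_1,\dots,\mathbf S_N)$ from (6). |

No numerical integration is needed. If $\prod_{m\ne n}q_k^m(L)=\sum_jc_jL^j$, then
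$$L_k^n=\frac{\sum_jc_j\,(j+1)!\,P_k^{-j}}{P_k\sum_jc_j\,j!\,P_k^{-j}}.$$
Removing or inserting one affine factor takes $O(N)$ operations. In exact arithmetic, the prices therefore cost $O(KN)$ operations per update, and the output costs $O(KN^2)$.

*Theorem 3:* Assume the hypothesis of Theorem 1. Let $R\ge f^*$, let $\varepsilon>0$, and let the solver be $\eta$-accurate. Put
$$t_1=\lceil N\ln(1+R/W)\rceil,\qquad t_2=\lceil N(2+\ln(2N+2))/\varepsilon\rceil,$$
and draw $\tau$ independently and uniformly from $\{t_1,\dots,t_1+t_2-1\}$. The output of the algorithm is feasible, and
$$\mathbb E\sum_nf_n(\mathbf S_n)\ge g^*-(1+\varepsilon)(W+N\eta).$$

*Proof:* Feasibility is part of (8). We first compare $\Phi$ with $H$. From (9) and (12),
$$H-\Phi=\sum_k\omega_k\Big[\ln(P_kZ_k)-\sum_n\ln q_k^n(L_k^n)+P_k\bar L_k\Big].\tag{18}$$
Fix $k$ and omit it. By concavity, $\ln q^n(L)\le\ln q^n(L^n)+S^n(L-L^n)$. Summing over $n$ and using (7) gives, for every $L>0$,
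$$\ln(Z\rho(L))\le\sum_n\ln q^n(L^n)-P\bar L+1.$$
The bracket in (18) is thus at most $1+\ln(P/\sup\rho)$. A density on $[0,\infty)$ with mean $\bar L$ has supremum at least $1/(2\bar L)$, and $P\bar L\le N+1$. With $\Lambda=1+\ln(2N+2)$, it follows that $H-\Phi\le\Lambda W$. By (11),
$$g^*-\Phi\le\Lambda W+\sum_n\delta_n.\tag{19}$$

Let $\Delta_t$ and $D_t$ be the expectations of $g^*-\Phi$ and $\sum_n\delta_n$ after $t$ updates. By (14), $\Delta_t\ge0$. The initial state has $\Phi=0$, so $\Delta_0=g^*\le R+W$. By (10) and (13), updating carrier $n$ increases $\Phi$ by at least $\delta_n-\eta$. Hence
$$\Delta_{t+1}\le\Delta_t-\frac{D_t-N\eta}N.\tag{20}$$

Put $B=\Lambda W+N\eta$. Inequalities (19) and (20) give $\Delta_{t+1}-B\le(1-1/N)(\Delta_t-B)$. Therefore
$$\Delta_{t_1}\le B+W\le(\Lambda+1)(W+N\eta).$$
Summing (20) over the next $t_2$ updates gives
$$\frac1{t_2}\sum_{t=t_1}^{t_1+t_2-1}D_t\le N\eta+\frac{N\Delta_{t_1}}{t_2}\le N\eta+\varepsilon(W+N\eta).$$
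Taking expectations in (11) completes the proof. ■

For (1), we may take $R=WN\ln(1+\mathrm{SNR})$, where $\mathrm{SNR}=\max_{k,n}P_k/\sigma_k^n$. Count $N$ solver calls as one sweep. The number of sweeps is then at most
$$\ln\big(1+N\ln(1+\mathrm{SNR})\big)+\frac{2+\ln(2N+2)}\varepsilon+\frac1N,$$
whatever the number of users. In comparison, the standard iteration bound for the ellipsoid update grows at least quadratically with $K$. For $N=4096$ and $\mathrm{SNR}=10^{12}$, 23 sweeps with an exact solver give an expected loss of at most two nats per user per symbol.

If a heuristic such as the inner loop of ISB is used in Step 3, the potential is still nondecreasing and bounded, and the output is still feasible. Theorem 3 applies with whatever accuracy the heuristic attains.

In some systems the per-carrier problem is easy. If each carrier may serve only one user, then $f_n(\mathbf x)=\max_k\omega_k\ln(1+x_k/\sigma_k^n)$. The $k$th term satisfies (4) with $a_j=1$ for $j\ne k$, so the maximum satisfies (4). An exact solver compares the $K$ choices $x_k=(\omega_k/\lambda_k-\sigma_k^n)^+$. This allocation problem is NP-hard [16]. Theorem 3 approximates it with expected additive error at most $(1+\varepsilon)W$, using polynomially many arithmetic operations and evaluations of the logarithm.

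## V. Duality Gap With Many Carriers per User

The constant in Theorem 2 can be halved when every user spreads its power widely. For (1), the function $g$ is finite and convex on $\lambda>0$, and it tends to infinity when any price tends to zero or to infinity. It therefore has a minimizer $\lambda^*>0$. Define
$$\nu_k=\frac1N\left(\frac{\lambda_k^*P_k}{\omega_k}\right)^2.$$
This is $N$ times the squared ratio of the average power $P_k/N$ to the water level $\omega_k/\lambda_k^*$. It serves as an effective number of carriers for user $k$.

*Theorem 4:* If an instance of (1) has $\nu_k\ge625$ for all $k$, then
$$g^*-f^*\le\sum_k\omega_k\left[\frac{1+3\nu_k^{-1/4}}2\min\Big\{1,\frac K{4\nu_k}\Big\}+2\nu_k^{1/4}e^{-\sqrt{\nu_k}/4}\right].\tag{21}$$

*Proof:* We sample per-carrier maximizers at $\lambda^*$, rescale them to meet the budgets, and bound the expected loss.

Let $A_n$ be the set of maximizers of $f_n(\mathbf x)-(\lambda^*)^T\mathbf x$. Maximizers at prices $\lambda>0$ lie in the box $x_k\le\omega_k/\lambda_k$. Danskin's theorem therefore identifies the subdifferential of $g_n$ at $\lambda^*$ with $-\operatorname{conv}A_n$, and optimality of $\lambda^*$ gives $\mathbf P\in\sum_n\operatorname{conv}A_n$. By the Shapley–Folkman lemma (see [7]), the summands can be chosen so that all but at most $K$ of them lie in $A_n$ itself. Thus there are independent, finitely supported random vectors $\mathbf x_n\in A_n$, at most $K$ of them nonconstant, with
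$$\sum_n\mathbb E\mathbf x_n=\mathbf P,\qquad\sum_n\mathbb Ef_n(\mathbf x_n)=g^*.$$

Fix $k$ and omit it. Put $u^n=\lambda^*x^n/\omega$ and $U=\sum_n\mathbb Eu^n=\lambda^*P/\omega$. Stationarity and (17) give $a^n=1-u^n$ and $0\le u^n<1$. For $\theta\ge-1$, define
$$\ell(\theta)=\sum_n\ln(1+\theta u^n)-\theta U,\qquad T_\theta=\sum_n\frac{u^n}{1+\theta u^n}.$$
The function $\ell$ is concave, with derivative $T_\theta-U$. At a maximizer $\hat\theta$, we have $T_{\hat\theta}\le U$ and $(1+\hat\theta)(T_{\hat\theta}-U)=0$. The factors $y^n=1/(1+\hat\theta u^n)$ therefore satisfy $\sum_ny^nx^n\le P$, and substitution gives
$$\sum_n\big[\ln y^n-a^n(y^n-1)\big]=-\ell(\hat\theta)+U-T_0.$$
Rescale every user in this way and apply (4). Since $\mathbb ET_0=U$, it suffices to bound $\mathbb E\ell(\hat\theta)$ by the bracket in (21).

Let $V=\sum_n(u^n)^2$ and $v=\mathbb EV$. By the Cauchy–Schwarz inequality, $v\ge\nu_k$. Put $\beta=v^{-1/4}\le1/5$. Concavity gives
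$$\ell(\hat\theta)\le\max_{|\theta|\le\beta}\ell(\theta)+\int_\beta^\infty(T_\theta-U)^+d\theta+(U-T_{-\beta})^+.\tag{22}$$

For the first term, use $\ln(1+z)\le z-z^2/(2(1+\beta))$, which holds for $|z|\le\beta$. It gives
$$\max_{|\theta|\le\beta}\ell(\theta)\le\frac{1+\beta}{1-\beta}\cdot\frac{(T_0-U)^2}{2v}+\frac{\beta^2v}2\,\mathbf 1\{V<(1-\beta)v\}.$$
By independence, $\mathbb E(T_0-U)^2\le\min\{v,K/4\}$. By the Chernoff bound, the event in the indicator has probability at most $e^{-\beta^2v/2}$.

For the second term, let $\theta\ge\beta$, $0\le u\le 1$, and $z=\theta u/(1+\theta u)$. Then
$$e^z\le1+z+\frac{z^2}{2(1-z)}=1+\theta u-\frac{\theta^2u^2}{2(1+\theta u)}\le1+\theta u-\frac{\theta\beta u^2}4.$$
Independence gives $\mathbb Ee^{\theta(T_\theta-U)}\le e^{-\theta\beta v/4}$. Since $t^+\le e^{\theta t}/\theta$, the integral in (22) has expectation at most $4e^{-\beta^2v/4}/(\beta^2v)$.

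For the third term, use $e^{-z/(1-z)}\le e^{-z-z^2}\le1-z-z^2/4$ for $0\le z\le1/5$. Taking $z=\beta u^n$ gives $\mathbb Ee^{\beta(U-T_{-\beta})}\le e^{-\beta^2v/4}$. The third term thus has expectation at most $e^{-\beta^2v/4}/\beta$.

Since $\beta^2v=\sqrt v\ge25$, the three exponentially small terms sum to at most $2v^{1/4}e^{-\sqrt v/4}$. Also, $(1+\beta)/(1-\beta)\le1+3\beta$. This gives the bracket in (21) with $v$ in place of $\nu_k$, and the bracket is decreasing on $[625,\infty)$. ■

As $\min_k\nu_k\to\infty$, the bound becomes $(1/2+o(1))W$ or less, uniformly in $K$. The quantity $\ell(\hat\theta)$ is a form of the empirical log-likelihood ratio, and $1/2$ corresponds to half the mean of its usual chi-square limit [17].

For a fixed flat channel with budgets proportional to $N$, the vector $\lambda^*$ can be held fixed, and $\nu_k$ is proportional to $N$. The total gap is then $O(1/N)$, or $O(1/N^2)$ per carrier. The role of smoothness in closing the duality gap as the number of blocks grows has also been studied by Dey and Xu [8].

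## VI. Worst-Case Examples

We now show that the bounds have the right order, even on flat channels. We also show that masks cannot be allowed. For a problem with a mask $S_k^n\le M$, the dual is formed with the mask kept inside the per-carrier maximization.

*Theorem 5:* Fix $N$, a rational $t\in(0,1/2)$, and $\epsilon>0$. Let $\mu=Nt$, and let $X$ be binomial with parameters $N$ and $t$. There is a frequency-flat instance of (1), with $N$ carriers and unit weights, for which
$$\frac{g^*-f^*}K\ge\mathbb E\Big[X\ln\frac X\mu\Big]-\epsilon.\tag{23}$$
There is also such an instance with a flat mask for which $(g^*-f^*)/K\ge\mathbb E(X-\mu)^+-\epsilon$.

*Proof:* Choose $m$ such that $tm$ is an integer. The users are the subsets of $\{1,\dots,m\}$ of size $tm$. All noise levels are one, and all budgets are $P$. The crosstalk coefficient is $\alpha$ between disjoint subsets and zero otherwise.

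A *star* is the family of all users that contain a given element, called its center. It has $tK$ members, with no crosstalk among them. On each carrier, activate a uniformly random star with power $P/\mu$ per member. This meets the budgets on average, so
$$g^*\ge K\mu\ln(P/\mu).\tag{24}$$

To bound $f^*$, let $\alpha\to\infty$ and take a convergent subsequence of optimal spectra along which $f^*$ tends to its limit superior. Let $\mathcal I_n$ consist of the users that have positive limiting power on carrier $n$ while all users disjoint from them have zero limiting power there. Any two members of $\mathcal I_n$ intersect. The rates of all other users on carrier $n$ tend to zero. Let $X_A$ be the number of carriers with $A\in\mathcal I_n$. By concavity,
$$\limsup_{\alpha\to\infty}f^*\le\max_{\mathcal I_1,\dots,\mathcal I_N}\sum_AX_A\ln\Big(1+\frac P{X_A}\Big),$$
where the maximum is over intersecting families and terms with $X_A=0$ are zero.

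As $P\to\infty$, the sum equals
$$\ln P\sum_n|\mathcal I_n|-\sum_AX_A\ln X_A+o(1).$$
Since $t<1/2$, the Erdős–Ko–Rado theorem and its equality case state that $|\mathcal I_n|\le tK$, with equality only for stars [18], [19]. For large $P$, the maximum is therefore attained by $N$ stars. In that case the average of $X_A$ over the users is $\mu$, and the sum equals
$$K\mu\ln(P/\mu)-\sum_A\psi(X_A)+o(1),\qquad\psi(x)=x\ln(x/\mu).\tag{25}$$

Finally, let $m\to\infty$. Suppose that the distinct centers have multiplicities $c_1,c_2,\dots$, which sum to $N$. For a uniformly random user $A$, the variable $X_A$ converges in law to $\sum_jc_jB_j$, where the $B_j$ are independent Bernoulli variables with mean $t$. There are only finitely many multiplicity patterns, so the convergence is uniform over the choice of stars.

Among variables in $[0,c_j]$ with mean $c_jt$, the variable $c_jB_j$ maximizes the expectation of every convex function. Replacing these variables one at a time by binomial variables gives $\mathbb E\psi(\sum_jc_jB_j)\ge\mathbb E\psi(X)$. Choosing $m$, then $P$, then $\alpha$ sufficiently large, we obtain
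$$f^*\le K\big[\mu\ln(P/\mu)-\mathbb E\psi(X)+\epsilon\big].\tag{26}$$
Together with (24), this proves (23).

With the mask $M=P/\mu$, inequality (24) still holds. The limiting rate of user $A$ is now at most $X_A\ln(1+\min\{P/\mu,P/X_A\})$. Thus (25) holds with the convex function $\psi(x)=\max\{0,x\ln(x/\mu)\}$, which is at least $(x-\mu)^+$. The rest of the argument is unchanged. ■

### A. The Uniform Constant

Take $t=4/(3N)$ and let $N\to\infty$. Then $X$ tends to a Poisson variable with mean $4/3$, and the expectation in (23) tends to
$$e^{-4/3}\sum_{j\ge2}\frac{(4/3)^j}{j!}\,j\ln j-\frac43\ln\frac43=0.5802\ldots$$
The smallest $c$ such that $g^*-f^*\le cW$ for all instances of (1) therefore satisfies $0.58<c\le1$.

Taylor's theorem gives $z\ln z\ge(z-1)+(z-1)^2/2-(z-1)^3/6$ for $z\ge0$. Hence
$$\mathbb E\Big[X\ln\frac X\mu\Big]\ge\frac{1-t}2-\frac{(1-t)(1-2t)}{6\mu}.\tag{27}$$
With $t=1/3$, this shows that the supremum of the gap per user is at least $2/9$ for every $N$.

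### B. The Many-Carrier Constant

Take $t=1/\lceil N^{1/3}\rceil$, let $N\to\infty$, and let $\epsilon\to0$. By (27), the gap per user is at least $1/2-o(1)$. We check that these instances lie in the regime of Theorem 4.

By symmetry and convexity, $g$ has a minimizer with all prices equal, say to $z\mu/P$. Activating a star with power $P/(z\mu)$ on every carrier gives
$$g^*\ge K\mu\big[\ln(P/\mu)+z-1-\ln z\big].$$
For large $N$, Theorem 2 and (26) give $g^*\le K\mu\ln(P/\mu)+K$. Hence $\mu(z-1-\ln z)\le1$, so $z\to1$ and $\nu_k=(z\mu)^2/N\to\infty$. The asymptotic constant $1/2$ in Theorem 4 is therefore the best possible.

### C. Spectral Masks

With $t=1/3$, the central limit theorem gives $\mathbb E(X-\mu)^+\sim\sqrt{N/(9\pi)}$. With masks, the gap per user can thus grow as $\sqrt N$ when the number of users is unrestricted. The freedom to scale powers upward in (4) is essential.

## VII. Conclusion

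For weighted sum-rate spectrum optimization with continuous loading, total power constraints, and no masks, the duality gap is at most one nat per unit of user weight over the whole multicarrier symbol. This holds for every number of users, every number of carriers, and every channel. Leave-one-out prices prove the bound. Given a per-carrier solver, they also produce a feasible spectrum that nearly attains it in expectation, up to the solver's error, in a number of sweeps independent of the number of users.

The best constant is $1/2$ in the many-carrier regime of Section V. We have not determined the best uniform constant, which lies between 0.58 and 1. The results do not cover integer bit loading, and they do not remove the difficulty of the general per-carrier problem.
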